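# Adversarial Reset Pathfinding: Length-Free Regret for Cascading Bandits with Hostile Links

Claude

*Autonomous unpublished manuscript*

## Abstract

We study routing when an adversary controls the links and the sender learns only where each packet first failed. Awerbuch and Mansour posed this problem in 2003. To our knowledge, the best regret bound known for it is $T^{2/3}$ times a polynomial in the network size. We show that on $m$ links the minimax regret is $\tilde\Theta(\sqrt{mT})$, whatever the path length. The algorithm is efficient, and its guarantee holds with high probability against an adaptive adversary. On acyclic networks it also matches the throughput of the best path of honest but lossy links, however the other links behave.

The proof builds on the prefix–suffix decomposition that Sharon and Zhang used for stationary links. Prefix reliabilities appear as the bias of our loss estimator, and suffix reliabilities define a comparator flow on which that bias cancels. The same decomposition improves the $(1-1/e)$-regret of adversarial ranked bandits, with $n$ items and $k$ positions, from $O(k\sqrt{nT\ln n})$ to $O(\sqrt{nT})$.

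## 1 Introduction

A sender that routes through equipment it does not control meets two kinds of loss. Honest links in a wireless mesh or a payment network drop traffic at random. Compromised links drop it strategically, and may behave well for a long time in order to attract it. In both cases acknowledgments reveal how far a packet travelled, and nothing about the links beyond that point.

Awerbuch and Mansour [1] introduced the adversarial form of this problem, and Awerbuch, Holmer, Rubens and Kleinberg [2] extended it to adaptive adversaries. Regret compares the sender's lost packets with the total number of link failures on the best path. Standard importance weighting is unavailable here. The chance of observing a link depends on the adversary's choices upstream, so the sender cannot compute it.

Our starting point is the analysis of *stationary* links by Sharon and Zhang [3]. It rests on the identity

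$$\prod_i q_i-\prod_i p_i=\sum_i\Big(\prod_{j<i}p_j\Big)(q_i-p_i)\Big(\prod_{j>i}q_j\Big).\tag{1}$$

They interpret a link's prefix reliability as its chance of being observed, and its suffix reliability as the effect of an error there. We use these two roles to design an algorithm. The feedback already weights each link by a prefix reliability, so we leave that weight in the estimator. We then enlarge the decision set until it contains the vector of suffix reliabilities. Our contributions are:

- **Reduction to linear optimization.** Adding one virtual arc per node turns the problem into online linear optimization over flows, with at most one arc charged per packet (Lemmas 1 and 2).
- **Optimal regret for routing.** PathOMD has regret $\tilde O(\sqrt{mT})$ against a benchmark that covers adversarial failures and random losses together (Theorem 3 and Corollary 4).
- **Lower bounds.** This rate is optimal up to a logarithm for every path length (Theorem 5). At this rate, the competitive ratio implied by the benchmark is also optimal (Proposition 6).
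- **Length-free regret for ranking.** RankINF removes a factor $k\sqrt{\ln n}$ from the bounds of [4, 5] (Theorem 8).

## 2 Problem Formulation

**Definition 1 (Environment).** The network is a known directed acyclic multigraph $G=(V,E)$ with source $s$, goal $g$ and $m=|E|$ links. Every link lies on some $s$–$g$ path. In episode $t=1,\dots,T$, an adversary picks success probabilities $p_t\in[0,1]^E$. It may randomize and may use the entire past, but it does not see the current route.

The adversary can choose $p_t\in\{0,1\}^E$ at random, so failures may be arbitrarily correlated. Corollary 4 treats graphs with cycles. We assume $T\ge3$.

**Dynamics and feedback.** The sender commits to an $s$–$g$ path. Each link $e$ works independently with probability $p_{t,e}$. The packet is lost at the first link that fails, and the sender learns which link this was. Let $F_T$ be the number of lost packets.

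**Definition 2 (Path Cost).** For a path $\pi=(e_1,\dots,e_L)$ and reference reliabilities $q\in[0,1]^L$, let $S_i=\prod_{j>i}q_j$ for $0\le i\le L$. Define

$$B_T(\pi,q)=T(1-S_0)+\sum_{t=1}^T\sum_{i=1}^L S_i\,(q_i-p_{t,e_i})^+ .$$

**Objective.** We compare $F_T$ with $B_T^*=\min_{\pi,q}B_T(\pi,q)$, where the minimum is taken in hindsight. Taking $q=0$ shows that $B_T^*\le T$. Two other choices of $q$ matter.

- *Adversarial failures.* Taking $q\equiv1$ gives $B_T^*\le A_T$, where
$$A_T=\min_\pi\sum_{t}\sum_{e\in\pi}(1-p_{t,e})$$
is the classical benchmark.
- *An honest lossy path.* Suppose $p_{t,e_i}\ge q_i$ for all $t$ and $i$. Then $B_T^*\le T(1-\prod_iq_i)$, with no condition on links outside $\pi$.

### 2.1 Structural Properties

For each node $v\notin\{s,g\}$, add a virtual *shortcut* $\sigma_v$ from $s$ to $v$. Links and shortcuts are both called *arcs*, and there are $M\le2m$ of them. Let $\mathcal X\subseteq[0,1]^M$ be the set of unit $s$–$g$ flows in the enlarged graph. Write $x(v)$ for the total flow into $v$.

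A strictly positive flow $x\in\mathcal X$ is *played* as follows, with all random choices independent.

1. Each node $v\ne s$ picks one incoming link $e$ with probability proportional to $x_e$. Following these choices backward from a node gives a path from $s$ to that node. The packet is sent on the path to $g$.
2. Each node $v\notin\{s,g\}$ is marked with probability $x_{\sigma_v}/x(v)$. The *entry* is the last marked node on the route, or $s$ if there is none.
3. If the packet is lost before it reaches the entry $v$, the shortcut $\sigma_v$ is *blamed*. If it is lost later, the failed link is blamed.

The marks affect only the bookkeeping. Given the past and $p_t$, let $Q_t(v)$ be the probability that every link on the sampled path to $v$ works. This is the prefix reliability of $v$, and $Q_t(s)=1$.

**Lemma 1 (Blame Probabilities).** *Given the past and $p_t$, arc $a$ is blamed with probability $x_a\mu_{t,a}$, where*

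$$\mu_{t,e}=Q_t(u)(1-p_{t,e})\ \text{ for a link } e=(u,v),\qquad \mu_{t,\sigma_v}=1-Q_t(v).$$

*Proof.* Form $\bar\pi$ from the route by replacing the part before the entry with the entry's shortcut. Read backward from $g$, the path $\bar\pi$ leaves a node $v$ through the incoming arc $a$ with probability $x_a/x(v)$. Flow conservation and induction in reverse topological order give $\Pr(a\in\bar\pi)=x_a$.

For $e=(u,v)$, the event $e\in\bar\pi$ depends only on choices and marks at $v$ and its descendants. The path to $u$ depends only on choices at $u$ and its ancestors. The two are independent because $G$ is acyclic. The link $e$ is blamed exactly when $e\in\bar\pi$, the path to $u$ works, and $e$ fails. This gives the first formula.

The event $\sigma_v\in\bar\pi$ depends only on the mark at $v$ and on choices and marks at its strict descendants. It is therefore independent of the path to $v$, which fails with probability $1-Q_t(v)$. ∎

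The sender does not know $Q_t$, and the adversary can steer it. The next lemma gives a comparator whose loss is controlled for every value of $Q_t$.

**Lemma 2 (Suffix Flow).** *For every $\pi$ and $q$ there is a flow $y\in\mathcal X$ such that, in every episode,*

$$\langle y,\mu_t\rangle=1-S_0+\sum_{i=1}^L Q_t(v_{i-1})\,(q_i-p_{t,e_i})\,S_i,\tag{2}$$

*where $e_i=(v_{i-1},v_i)$. In particular, $\sum_t\langle y,\mu_t\rangle\le B_T(\pi,q)$.*

*Proof.* Put flow $S_i$ on $e_i$. For $i\ge2$, put flow $S_i-S_{i-1}=(1-q_i)S_i$ on the shortcut to $v_{i-1}$. Flow is conserved at every internal node, and $S_L=1$ unit reaches $g$.

Since $Q_t(v_0)=1$, we may include a zero shortcut term for $i=1$:

$$\begin{aligned}\langle y,\mu_t\rangle&=\sum_iS_i\Big[Q_t(v_{i-1})(1-p_{t,e_i})+(1-q_i)\big(1-Q_t(v_{i-1})\big)\Big]\\&=\sum_iS_i(1-q_i)+\sum_iQ_t(v_{i-1})(q_i-p_{t,e_i})S_i.\end{aligned}$$

The first sum telescopes to $1-S_0$. The last claim follows from $0\le Q_t\le1$. ∎

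Equation (2) has the form of (1), with the sender's own prefix reliabilities in place of those of $\pi$. On a link with $p_{t,e_i}=q_i$, the unknown factor $Q_t$ drops out.

## 3 Related Work

**Routing with first-failure feedback.** The closest works are [1, 2]. As we recall them, their rates are $T^{5/6}$ against an oblivious adversary and $T^{2/3}$ against an adaptive one, each times a polynomial in the network size. No proof below relies on these figures. Sampling a route backward, with one choice per node, comes from this line of work; see also [6].

Square-root regret is known when the sender sees the loss of every chosen link [7], or the sum of those losses [8]. A lost packet reveals neither. Bounds for MDPs with adversarial transitions [9] charge for corruption anywhere in the system, so one persistently hostile link can make them linear in $T$.

**Stochastic cascading bandits.** Kveton et al. [10] introduced combinatorial cascading bandits, and Sharon and Zhang [3] gave the path-level analysis that we build on. Wang and Chen [11] had observed that observation probabilities cancel in the analysis of optimistic algorithms. Regret $\tilde O(\sqrt{mT})$ is known when all links are independent and stationary [12], and has recently been extended to broad classes of stochastic problems [13, 14, 15]. Theorem 3 needs stationarity only on the comparator path to reach that rate.

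**Adversarial ranking.** Radlinski, Kleinberg and Joachims [4] and Streeter and Golovin [5] run one bandit algorithm per position and obtain $(1-1/e)$-regret $O(k\sqrt{nT\ln n})$. Inserting first-order bandit bounds into their argument gives $O(\sqrt{knT\ln n})$. We use a single learner for all positions. Our position weights are those of the classical greedy analysis [16], and are closely related to the non-oblivious potentials of [17, 18].

**Online learning tools.** We borrow log-barrier mirror descent from [19, 20]. Offsetting an estimator's deviation with a term that grows as its sampling probability falls follows [21, 22]. Our ranking learner is a batched form of Poly INF [23], which has a logarithm-free first-order bound in the one-position case. The appendices prove the versions we need.

## 4 A Suffix-Weighted Approach

### 4.1 PathOMD: Routing

Fix $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, and set

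$$\Lambda=\ln\frac{4m^2T}{\delta},\qquad \eta=\frac{\varepsilon}{4\Lambda},\qquad \mathcal X_T=\Big\{x\in\mathcal X:\ x_a\ge\frac1{MT}\text{ for all }a\Big\}.$$

Let $x^\circ$ be the average of $M$ paths of the enlarged graph, one through each arc. Then $x^\circ_a\ge1/M$, so $\mathcal X_T$ is nonempty. Let $\psi(x)=-\sum_a\ln x_a$, with Bregman divergence

$$D(y,x)=\sum_a\Big(\frac{y_a}{x_a}-1-\ln\frac{y_a}{x_a}\Big).$$

> **Algorithm 1 (PathOMD).** Set $x_1=\arg\min_{\mathcal X_T}\psi$ and $r_{0,a}=1$. In episode $t$:
> 1. Play $x_t$ as in Section 2.1, and set $\hat\ell_{t,a}=\mathbf 1\{a\text{ is blamed}\}/x_{t,a}$.
> 2. Set $r_{t,a}=\max\{r_{t-1,a},1/x_{t,a}\}$ and $b_{t,a}=(r_{t,a}-r_{t-1,a})/(2\eta)$.
> 3. Set $x_{t+1}=\arg\min_{x\in\mathcal X_T}\{\eta\langle x,\hat\ell_t-b_t\rangle+D(x,x_t)\}$.

Each episode solves one separable convex flow problem on at most $2m$ arcs. The algorithm never estimates a prefix or suffix reliability.

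### 4.2 RankINF: Ranking

There are $n$ items and $k\le n$ positions. An oblivious adversary fixes monotone submodular functions $f_t:2^{[n]}\to[0,1]$ with $f_t(\emptyset)=0$. In each round the learner shows a list of at most $k$ items, earns its value, and observes the value of each prefix. This is the partially transparent model of [5].

The click model of [4] is the case $f_t(A)=\mathbf 1\{A\cap U_t\neq\emptyset\}$ for an arbitrary set $U_t$. There the feedback is the position of the first click.

If $U_t$ contains one item of the best list, then a random item of that list is passed over with probability $1-1/k$. We therefore use the suffix reliabilities $S_i=(1-1/k)^{k-i}$, with $S_k=1$.

> **Algorithm 2 (RankINF).** Run epochs $j=0,1,\dots$. Epoch $j$ uses $\beta=\beta_j=16\cdot2^j\sqrt n$ and starts with scores $G_a=0$. In each round:
> 1. Find $\lambda>\max_aG_a$ such that the numbers $w_a=\beta^2/(\lambda-G_a)^2$ sum to one.
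> 2. Draw $a_1,\dots,a_k$ independently from $w$. Show them in order, omitting repeats. Let $A_i=\{a_1,\dots,a_i\}$.
> 3. Give item $a$ the credit $c_a=\sum_{i:\,a_i=a}S_i\,\big(f_t(A_i)-f_t(A_{i-1})\big)$, and add $\hat g_{t,a}=c_a/w_a$ to $G_a$.
> 4. End the epoch if its total credit exceeds $\beta^2/4-1$.

A round's total credit is at most its reward, and hence at most one. So an epoch's credit never exceeds $\beta^2/4$.

## 5 Theoretical Analysis

### 5.1 Length-Free Regret Bound for Routing

**Theorem 3 (Regret of PathOMD).** *Against any adversary of Definition 1, with probability at least $1-\delta$,*

$$F_T\le(1+2\varepsilon)B_T^*+\frac{32\,m\Lambda^2}{\varepsilon}.$$

*In particular, $\varepsilon=\min\{1,4\Lambda\sqrt{m/T}\}$ gives $F_T\le B_T^*+16\Lambda\sqrt{mT}$.*

*Proof.* Write $H=M\ln(MT)/\eta$. Since $T\ge3$, we have $\Lambda\ge\ln(MT)\ge1$ and $\eta\le\varepsilon/4$.

**Losses.** Each lost packet blames exactly one arc, and a delivered packet blames none. Hence

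$$\sum_t\langle x_t,\hat\ell_t\rangle=\sum_{t,a}(x_{t,a}\hat\ell_{t,a})^2=F_T.$$

This is why the path length does not enter the bound.

**Bonuses.** If $b_{t,a}>0$, then $x_{t,a}=1/r_{t,a}$. So in all cases

$$\eta\,x_{t,a}b_{t,a}=\frac12\Big(1-\frac{r_{t-1,a}}{r_{t,a}}\Big)\le\frac12\min\Big\{1,\ \ln\frac{r_{t,a}}{r_{t-1,a}}\Big\}.$$

As $r_{T,a}\le MT$, this gives $\sum_t\langle x_t,b_t\rangle\le H/2$ and $\eta\sum_{t,a}(x_{t,a}b_{t,a})^2\le H/4$.

**Linear regret.** Apply the mirror descent bound (Lemma 9, Appendix A) to $z_t=\hat\ell_t-b_t$, using $z_{t,a}^2\le\hat\ell_{t,a}^2+b_{t,a}^2$. For every $y'\in\mathcal X_T$,

$$(1-\eta)F_T\le\sum_ay'_a\Big(\sum_t\hat\ell_{t,a}-\frac{r_{T,a}-1}{2\eta}\Big)+\frac74H .$$

By Lemma 10 (Appendix A), with probability at least $1-\delta$ every arc satisfies

$$\sum_t\hat\ell_{t,a}\le(1+\varepsilon)\sum_t\mu_{t,a}+\frac{r_{T,a}}{2\eta}.$$

On this event the terms in $r_{T,a}$ cancel. What remains of them is $\sum_ay'_a/(2\eta)\le H/2$. So, simultaneously for all $y'\in\mathcal X_T$,

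$$(1-\eta)F_T\le(1+\varepsilon)\sum_t\langle y',\mu_t\rangle+\frac94H.\tag{3}$$

**Comparator.** Let $y$ be the suffix flow of a pair $(\pi,q)$ attaining $B_T^*$. Put $y'=(1-1/T)y+x^\circ/T$, which lies in $\mathcal X_T$. Lemma 2 and $0\le\mu_{t,a}\le1$ give $\sum_t\langle y',\mu_t\rangle\le B_T^*+M$.

Since $2M\le H/2$, inequality (3) yields $(1-\eta)F_T\le(1+\varepsilon)B_T^*+3H$. The first claim now follows from

$$\frac{1+\varepsilon}{1-\varepsilon/4}\le1+2\varepsilon,\qquad \frac{3H}{1-\eta}\le4H\le\frac{32m\Lambda^2}{\varepsilon}.$$

For the second claim, use $B_T^*\le T$ when $4\Lambda\sqrt{m/T}\le1$. Otherwise $F_T\le T\le4\Lambda\sqrt{mT}$. ∎

**Remark 1 (Honest Paths).** Suppose some path consists of stationary links and has reliability $P$. Then, with probability at least $1-\delta$, PathOMD delivers at least $PT-16\Lambda\sqrt{mT}$ packets. This holds even if all other links are hostile in every episode.

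**Corollary 4 (Graphs with Cycles).** *On any directed graph with an $s$–$g$ path, both bounds of Theorem 3 hold with $A_T$ in place of $B_T^*$, for an efficient algorithm that uses only simple paths.*

*Proof.* Use no shortcuts, so that $M=m$. Let $\mathcal X$ be the set of capacity vectors $x\in[0,1]^E$ that support a unit $s$–$g$ flow, and take $x^\circ\equiv1$.

To play $x$, compute such a flow, cancel its cycles, and decompose it into simple paths. Sample one of these paths and blame its first failed link. Then $e$ is blamed with probability $x_e\mu_{t,e}$ for some $0\le\mu_{t,e}\le1-p_{t,e}$.

The derivation of (3) is unchanged. The indicator $y$ of the best path lies in $\mathcal X$ and satisfies $\sum_t\langle y,\mu_t\rangle\le A_T$. This replaces Lemma 2 in the last step. ∎

### 5.2 Lower Bounds

An $(L,d)$-*chain* consists of $L$ consecutive hops, each with $d\ge2$ parallel links. It has $m=Ld$ links.

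**Theorem 5 (Optimality of the Rate).** *On every $(L,d)$-chain with $T\ge m$, there is a randomized oblivious adversary with $p_t\in\{0,1\}^E$ against which every sender has $\mathbb E[F_T-A_T]\ge\sqrt{mT}/30$.*

*Proof.* We use [24, Theorem 5.1]. For $d\ge2$ arms and $N\ge d$ rounds, there is a distribution over binary loss tables on which every bandit algorithm has expected regret at least $\sqrt{dN}/20$.

Form $L$ blocks of $N=\lfloor T/L\rfloor$ episodes. In block $i$, the links of hop $i$ fail according to an independent copy of this table, and all other links work. No link fails in the leftover episodes.

Block $i$ is then a $d$-armed bandit problem, and earlier blocks supply only independent randomness. Moreover, $A_T$ is the sum over blocks of the best arm's loss. The expected regret is therefore at least $L\sqrt{dN}/20$, and $N\ge T/(2L)$. ∎

Since $B_T^*\le A_T$, the same lower bound holds for $B_T^*$.

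The benchmark $A_T$ counts simultaneous failures on a path separately. For binary $p_t$, let $F_T^\dagger$ be the fewest packets that any fixed path would lose. On an $(L,d)$-chain $A_T\le LF_T^\dagger$, so Theorem 3 gives $F_T\le LF_T^\dagger+\tilde O(\sqrt{mT})$. The factor $L$ cannot be lowered while keeping this additive term.

**Proposition 6 (Optimality of the Ratio).** *Fix $L\ge2$ and $0\le\alpha<L$, and let $d\to\infty$. There are horizons $T=\Theta(d^2)$ and oblivious adversaries on the $(L,d)$-chain for which every sender has $\mathbb E[F_T-\alpha F_T^\dagger]=\Omega(T)$. At these horizons $\sqrt{mT}=O(T^{3/4})$.*

*Proof.* Put $\theta=(L-\alpha)/(2L^2)$ and $T=\lfloor\theta^2d^2/L^2\rfloor$. Choose a hidden path uniformly at random. In each episode, its links fail together with probability $\theta$, and every other link fails independently with probability $\theta$. Then $\mathbb EF_T^\dagger\le\theta T$.

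Compare this with a null environment in which all links fail independently with probability $\theta$. A route containing at most one hidden link has the same feedback law in both. The two runs can thus be coupled until some route contains two hidden links.

In the null run, the routes are independent of the hidden path. So the coupling breaks with probability at most $T\binom L2/d^2\le\theta^2$. Hence

$$\mathbb EF_T\ge T\big(1-(1-\theta)^L-\theta^2\big)\ge T(L\theta-L^2\theta^2).$$

It follows that $\mathbb E[F_T-\alpha F_T^\dagger]\ge T\theta(L-\alpha)/2$. ∎

### 5.3 Length-Free Regret Bound for Ranking

Let $\alpha_k=1-(1-1/k)^k$. Let $O$ be a best fixed set of $k$ items, and write $\mathrm{OPT}=\sum_tf_t(O)$.

**Lemma 7 (Suffix-Weighted Credit).** *In each round of RankINF, with expectations conditional on the past,*

$$\alpha_kf_t(O)-\mathbb Ef_t(A_k)\le\frac1k\sum_{a\in O}\mathbb E\hat g_{t,a}-\mathbb E\sum_ac_a.$$

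*Proof.* Write $h_i=\mathbb Ef_t(A_i)$. Since $a_i$ is independent of $A_{i-1}$,

$$\mathbb E\hat g_{t,a}=\sum_iS_i\,\mathbb E\big[f_t(A_{i-1}\cup\{a\})-f_t(A_{i-1})\big].$$

By submodularity and monotonicity, the average of this over $a\in O$ is at least $\frac1k\sum_iS_i(f_t(O)-h_{i-1})$. Also $\mathbb E\sum_ac_a=\sum_iS_i(h_i-h_{i-1})$.

Now use $\sum_{i=1}^kS_i/k=\alpha_k$ and $(1-1/k)S_i=S_{i-1}$. The right side of the claim is at least

$$\alpha_kf_t(O)-\sum_{i=1}^k(S_ih_i-S_{i-1}h_{i-1})=\alpha_kf_t(O)-h_k.\qquad∎$$

In the click model with $f_t(O)=1$, the quantity $f_t(O)-h_{i-1}$ is the probability that position $i$ is reached. The telescoping above is then exactly (1).

**Theorem 8 (Regret of RankINF).** *The total reward $W$ of RankINF satisfies*

$$\mathbb EW\ge\alpha_k\,\mathrm{OPT}-40\sqrt{n\,\mathrm{OPT}}.$$

*Consequently, $(1-1/e)\,\mathrm{OPT}-\mathbb EW=O(\min\{\sqrt{nT},\,nk\})$.*

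*Proof.* Let $C\le W$ be the total credit, and let $J$ be the index of the last epoch. By Lemma 11 (Appendix B), each score in epoch $j$ is at most that epoch's credit plus $3\beta_j\sqrt n$. Summing over epochs gives, for every item $a$,

$$\sum_t\hat g_{t,a}\le C+6\beta_J\sqrt n.$$

If $J=0$, the last term is $96n$. If $J\ge1$, the stopping rule of epoch $J-1$ gives $C\ge\beta_J^2/16-1\ge\beta_J^2/25$. The last term is then at most $30\sqrt{nC}$.

Sum Lemma 7 over $t$ and apply Jensen's inequality:

$$\alpha_k\mathrm{OPT}-\mathbb EW\le96n+30\sqrt{n\,\mathbb EW}.$$

We may assume $\mathbb EW\le\mathrm{OPT}$. The left side is also at most $\mathrm{OPT}$, and $\min\{\mathrm{OPT},96n\}\le10\sqrt{n\,\mathrm{OPT}}$. This proves the first claim.

Comparing the power series of the logarithms shows that $(1-1/k)^k\le e^{-1}(1-\frac1{2k})$. The $(1-1/e)$-regret is therefore at most

$$40\sqrt{n\,\mathrm{OPT}}-\frac{\mathrm{OPT}}{2ek}\le\min\{40\sqrt{nT},\ 800e\,nk\}.\qquad∎$$

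### 5.4 Discussion

**What is settled.** Corollary 4 and Theorem 5 determine the minimax regret of adversarial routing with first-failure feedback up to one logarithmic factor. This is a worst-case statement over networks with $m$ links, and particular networks may be easier. Taking $\varepsilon=1$ also shows that only $O(m\Lambda^2)$ packets are lost when some path never fails.

**What is not settled.** The stronger benchmark $B_T^*$ is attained here only on acyclic networks, because Lemma 1 uses acyclicity. For ranking, the case $k=1$ shows that no bound on the $\alpha_k$-regret that is uniform in $k$ can improve on the order $\sqrt{nT}$. We do not prove a matching lower bound for each large $k$.

## 6 Conclusion

First-failure feedback weights each link by a prefix reliability that the sender cannot compute. That bias need not be removed, since it cancels against a flow built from suffix reliabilities. This gives regret $\tilde\Theta(\sqrt{mT})$ for adversarial routing, and the same decomposition gives $O(\sqrt{nT})$ for adversarial ranking. The remaining questions are the logarithmic gap, the benchmark $B_T^*$ on graphs with cycles, and the exact dependence on $k$ in ranking.

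## Appendix A. Mirror Descent and Concentration Lemmas

**Lemma 9 (Log-Barrier Regret).** *Let $x_1=\arg\min_{\mathcal X_T}\psi$ and $x_{t+1}=\arg\min_{x\in\mathcal X_T}\{\eta\langle x,z_t\rangle+D(x,x_t)\}$. Suppose $\eta x_{t,a}z_{t,a}\ge-1/2$ for all $t$ and $a$. Then, for every $y\in\mathcal X_T$,*

$$\sum_t\langle x_t-y,z_t\rangle\le\frac{M\ln(MT)}\eta+\eta\sum_{t,a}(x_{t,a}z_{t,a})^2.$$

*Proof.* First-order optimality of $x_{t+1}$ gives

$$\eta\langle x_{t+1}-y,z_t\rangle\le D(y,x_t)-D(y,x_{t+1})-D(x_{t+1},x_t).$$

Put $u_a=\eta x_{t,a}z_{t,a}\ge-1/2$. Maximizing over each ratio $\rho=x_{t+1,a}/x_{t,a}$ gives

$$\begin{aligned}\eta\langle x_t-x_{t+1},z_t\rangle-D(x_{t+1},x_t)&\le\sum_a\sup_{\rho>0}\big[(1+u_a)(1-\rho)+\ln\rho\big]\\&=\sum_a\big(u_a-\ln(1+u_a)\big)\le\sum_au_a^2.\end{aligned}$$

Add the two inequalities and sum over $t$. Optimality of $x_1$ gives $D(y,x_1)\le\psi(y)-\psi(x_1)$. Finally, $0\le\psi\le M\ln(MT)$ on $\mathcal X_T$. ∎

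**Lemma 10 (Concentration of the Estimator).** *With probability at least $1-\delta$, every arc $a$ satisfies*

$$\sum_t\hat\ell_{t,a}\le(1+\varepsilon)\sum_t\mu_{t,a}+\frac{r_{T,a}}{2\eta}.$$

*Proof.* Fix $a$ and $R=2^j$ with $1\le j\le\lceil\log_2(MT)\rceil$. Define

$$Z_t=\frac{\hat\ell_{t,a}}R\,\mathbf 1\{1/x_{t,a}\le R\}\in[0,1].$$

Given the past and $p_t$, its mean is at most $\mu_{t,a}/R$ by Lemma 1. For $z\in[0,1]$ we have $e^{\varepsilon z}\le1+\varepsilon(1+\varepsilon)z$. Hence

$$\exp\Big(\varepsilon\sum_{\tau\le t}Z_\tau-\varepsilon(1+\varepsilon)\sum_{\tau\le t}\frac{\mu_{\tau,a}}R\Big)$$

is a supermartingale. By Markov's inequality, except with probability $e^{-\Lambda}$,

$$R\sum_tZ_t\le(1+\varepsilon)\sum_t\mu_{t,a}+\frac{R\Lambda}\varepsilon.$$

There are at most $M^2T\le\delta e^\Lambda$ pairs $(a,R)$, so this holds for all of them with probability at least $1-\delta$.

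For each arc, choose $R$ with $r_{T,a}\le R\le2r_{T,a}$. Then $RZ_t=\hat\ell_{t,a}$ for all $t$, and $R\Lambda/\varepsilon\le r_{T,a}/(2\eta)$. ∎

## Appendix B. Score Bound for RankINF

**Lemma 11 (Scores Track Credit).** *At every point of an epoch, $\max_aG_a\le K+3\beta\sqrt n$, where $K$ is the credit collected so far in that epoch.*

*Proof.* Put $d_a=\lambda-G_a$, and define

$$\Phi=\min_{\nu>\max_aG_a}\Big\{\nu+\sum_a\frac{\beta^2}{\nu-G_a}\Big\}.$$

The minimum is attained at $\nu=\lambda$, so $\max_aG_a\le\lambda\le\Phi$. Initially $\lambda=d_a=\beta\sqrt n$ and $\Phi=2\beta\sqrt n$.

We show by induction that $\lambda\le\beta^2/2$. This holds initially because $\beta\ge16\sqrt n$. Suppose it holds at the start of every round so far.

**One round.** Since $d_a\le\lambda\le\beta^2/2$, the relative increment $\theta_a=\hat g_{t,a}/d_a=c_ad_a/\beta^2$ is at most $1/2$. Evaluating the new potential at the old $\lambda$ shows that $\Phi$ grows by at most

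$$\sum_a\frac{\beta^2}{d_a}\Big(\frac1{1-\theta_a}-1\Big)=\sum_a\frac{c_a}{1-\theta_a}\le\sum_ac_a+2\sum_a\theta_a.$$

Let primes denote values after the round. Scores do not decrease, so $\lambda'\ge\lambda$. Also

$$\ln\frac{d'_a}{d_a}\le\frac{d'_a}{d_a}-1=\frac{\lambda'-\lambda}{d_a}-\theta_a.$$

By Cauchy–Schwarz, $\sum_a1/d_a=\sum_a\sqrt{w_a}/\beta\le\sqrt n/\beta$. Therefore

$$\sum_a\theta_a\le\frac{\sqrt n}\beta(\lambda'-\lambda)-\sum_a\ln\frac{d'_a}{d_a}.$$

**Summing over rounds.** The logarithms telescope to

$$\sum_a\ln\frac{d_a}{\beta\sqrt n}=-\frac12\sum_a\ln(nw_a),$$

evaluated at the current values. This is nonnegative by the arithmetic–geometric mean inequality. So the current values satisfy

$$\lambda\le\Phi\le2\beta\sqrt n+K+\frac{2\sqrt n}\beta\,\lambda.$$

Using $\sqrt n\le\beta/16$ and $K\le\beta^2/4$ gives $\lambda\le3\beta^2/7$, which completes the induction. Substituting $\lambda\le\beta^2/2$ on the right then gives $\lambda\le K+3\beta\sqrt n$. ∎
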